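\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\col}{\mathsf{Col}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\agg}{\mathsf{agg}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\peb}{\mathsf{peb}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Qct}{Q_{\mathsf{ct}}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{On the Gap Between Recurrent Monotonic GNNs and Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) with nonnegative weights, known as
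\emph{monotonic} GNNs, can be explained by Datalog rules. When the number of
layers is fixed and the activation is chosen suitably, this restriction on the
weights is known to exclude no monotone query. We show that this fails in the
presence of recursion, and we identify the cause. We study recurrent max-sum
GNNs with rational weights, computable activations, and exact arithmetic, which
select a vertex if its output ever reaches a threshold. First, we prove that
the monotone queries computed by such GNNs are exactly those defined by
recursively enumerable sets of tree-like rules, whereas the monotonic GNNs
compute exactly the recursively enumerable unions of layered tree-like programs
of bounded \emph{width}. Second, we present a three-rule Datalog query that is
computed by a recurrent GNN with one negative weight, but by no recurrent
monotonic GNN under the canonical encoding. On datasets with $n$ facts, a
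monotonic GNN for this query needs dimension $\Omega(n/\log n)$, even with
arbitrarily many layers, real weights, and any monotone aggregation. Third, we
present a monotone query that is computed with one negative weight, but by no
monotonic GNN of finite dimension under any encoding given by one round of
constant-free rules with function symbols, inequalities, and negated input
atoms. These encodings include those of higher-order GNNs of every order.
\end{abstract}

\section{Introduction}

A model that learns to answer queries over structured data is easier to trust
if its answers can be derived by logical rules. One way to obtain this
guarantee is to restrict the model so that every choice of parameters
corresponds to a set of rules. Such a restriction has an intended cost: queries
that no rules describe can no longer be learned. It may also have an unintended
one, by excluding queries that rules do describe and that the unrestricted
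model can compute.

For \emph{graph neural networks} (GNNs) with a fixed number of layers, these
costs are well understood. Following the logical analysis of GNNs by
\citet{barcelo}, \citet{mgnn} introduced \emph{monotonic} GNNs, whose weights
are nonnegative, and translated them into Datalog. \citet{maxsum} extended the
translation from max to sum aggregation. They also showed that monotonic max
GNNs express every finite set of tree-like rules without inequalities.
\citet{walega} proved that every monotone query invariant under unravelling to
a fixed depth is definable in existential-positive graded modal logic, and is
therefore computed by a monotonic GNN. At fixed depth, then, nonnegative
weights carry no unintended cost in expressivity.

All these results concern a single round of rule application. Recursion, the
characteristic feature of Datalog, requires GNNs whose layers are iterated.
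Such \emph{recurrent} GNNs have been related to fixpoint and infinitary modal
logics \citep{pflueger,ahvonen,bollen}, and \citet{rosenbluth} showed that,
given the size of the graph, they emulate general message-passing algorithms.
\citet{bonet} studied recurrent GNNs with set-based aggregation, including
networks with nonnegative weights. To our knowledge, however, it was not known
what recurrent monotonic GNNs compute, or whether negative weights are ever
needed for a monotone query.

There are reasons to expect that they are not. With truncated ReLU, a recurrent
network with nonnegative weights can simulate a Turing machine, and so it can
enumerate rules and try them one by one. Memory does not appear to be an
obstacle either, since a single real feature per vertex suffices to simulate
colour refinement \citep{bravo}. We show that this expectation is wrong. When
all layers are monotone, one coordinate can hold a \emph{chain} of properties
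of any length, but it cannot keep independent properties apart. The dimension
therefore acts as a bound on space, however precise the numbers are.

In Section~\ref{sec:char} we characterise recurrent max-sum GNNs with rational
weights and computable activations. The monotone queries they compute are those
defined by recursively enumerable sets of tree-like rules, and one negative
weight always suffices (Theorem~\ref{thm:general}). With nonnegative weights,
they compute exactly the recursively enumerable unions of layered programs of
bounded \emph{width}, where width counts pairwise incomparable predicates in a
level (Theorem~\ref{thm:width}).

Section~\ref{sec:lower} contains our main result. We give a Datalog program
with three rules whose query belongs to the first class but not to the second.
Indeed, there are datasets with $n$ facts on which a monotonic network needs
dimension $\Omega(n/\log n)$ just to select one particular answer and reject
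one particular non-answer (Theorem~\ref{thm:pebble} and
Corollary~\ref{cor:ct}). The bound holds for every sequence of monotone layers,
also with messages in both directions and global readout. The same argument
determines, up to a constant factor, the worst-case dimension needed for
nonrecursive tree-like programs without inequalities when the number of layers
is unrestricted (Theorem~\ref{thm:tight}).

These results use the canonical encoding of datasets, which has one vertex per
constant and no identifiers. In Section~\ref{sec:enc} we show that the gap
persists under the rule-based encodings of \citet{maxsum}, which include those
of higher-order GNNs \citep{morris}. One query, computed under the canonical
encoding with one negative weight, is out of reach of monotonic networks of
finite dimension under all of these encodings (Theorem~\ref{thm:enc}).

Our lower bounds combine two classical ideas. One is the standard example from
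the dimension theory of partial orders \citep{dushnik}; a related obstruction
for monotone embeddings of sets appears in the work of \citet{sarangi}. The
other is the extraction of a pebbling strategy from a computation in small
space, familiar from proof complexity \citep{bensasson}. Negative weights are
known to reduce the \emph{size} of feed-forward networks for monotone functions
\citep{mikulincer}. Here, they change what can be computed at all.

Complete proofs appear in Appendices~\ref{app:char}--\ref{app:enc}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Datasets and Datalog.}
A \emph{signature} consists of unary predicates $U_1,\dots,U_\delta$ and binary
predicates $E^c$ for $c$ in a finite nonempty set $\col$ of \emph{colours}. A
\emph{dataset} $D$ is a finite set of facts, and $\dom(D)$ is the set of its
constants. If $E^c(a,b)\in D$, then $b$ is a \emph{$c$-successor} of $a$, and
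$a$ is a \emph{$c$-predecessor} of $b$. A \emph{query} $Q$ assigns to each
dataset $D$ a set $Q(D)\subseteq\dom(D)$ of \emph{answers}. It is
\emph{monotone} if $D\subseteq D'$ implies $Q(D)\subseteq Q(D')$. A Datalog
program has its usual least fixpoint semantics and defines a query through a
distinguished unary predicate $\Ans$. We abbreviate `recursively enumerable' as
r.e.

We use the \emph{tree-like formulas} of \citet{maxsum}. The empty conjunction
and each unary atom over $x$ are tree-like for $x$, and so is a conjunction of
two tree-like formulas for $x$ with no other common variable. Furthermore, if
$\varphi_1,\dots,\varphi_n$ are tree-like for distinct variables
$y_1,\dots,y_n$, have pairwise disjoint variables, and do not involve $x$, then
\begin{equation}\label{eq:block}
  \bigwedge_{i=1}^n\big(E^c(x,y_i)\wedge\varphi_i\big)\wedge
  \bigwedge_{1\le i<j\le n}y_i\not\approx y_j
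\end{equation}
is tree-like for $x$. The \emph{depth} of a formula is the nesting depth of
\eqref{eq:block}. Variables other than $x$ are read existentially. A
\emph{tree-like rule} has the form $\varphi\to P(x)$ with $\varphi$ tree-like
for $x$. When we say that a possibly infinite \emph{set of tree-like rules}
defines a query, the bodies use only input predicates, the heads are $\Ans(x)$,
and the answers are the constants that satisfy some body.

\paragraph{Graph Neural Networks.}
All feature vectors have nonnegative real components and are compared
componentwise. For finite multisets $S$ and $S'$ of vectors, we write
$S\sqsubseteq S'$ if there is an injection $\iota:S\to S'$ with
$\y\le\iota(\y)$ for all $\y\in S$. We prove our lower bounds for the following
general model.

\begin{definition}\label{def:network}
A \emph{layer} from dimension $d'$ to dimension $d$ is a function $F$ that maps
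a vector $\x$ of dimension $d'$ and finite multisets $(S_c)_{c\in\col}$ of such
vectors to a vector of dimension $d$. It is \emph{monotonic} if $\x\le\x'$ and
$S_c\sqsubseteq S'_c$ for all $c$ imply $F(\x,(S_c)_c)\le F(\x',(S'_c)_c)$.

A \emph{network} consists of a threshold $\theta$ and layers $F_1,F_2,\dots$,
where $F_t$ goes from dimension $d_{t-1}$ to $d_t$ and $d_0=\delta$. Its
\emph{dimension} is $\sup_{t\ge1}d_t$, and it is \emph{monotonic} if all its
layers are. On a dataset $D$, the vector $\x_0(a)$ has $1$ in position $i$ if
$U_i(a)\in D$ and $0$ otherwise, and
\[
  \x_t(a)=F_t\Big(\x_{t-1}(a),
  \big(\{\!\{\x_{t-1}(b)\mid E^c(a,b)\in D\}\!\}\big)_{c\in\col}\Big).
\]
The network \emph{computes} the query whose answers are the constants $a$ with
$\x_t(a)_1\ge\theta$ for some $t\ge1$. A \emph{finite} network has finitely
many layers, and only the last is compared with $\theta$.
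\end{definition}

This definition builds in the \emph{canonical encoding}: the vertices are the
constants of $D$. In a \emph{two-way} network, each layer also receives the
multisets of vectors of the $c$-predecessors.

A \emph{max-sum layer} has the form
\[
  F(\x,(S_c)_c)=\act\Big(\mathbf{A}\x+
  \sum_{c\in\col}\mathbf{B}_c\,\agg(S_c)+\mathbf{b}\Big).
\]
Here $\act:\mathbb{R}\to\mathbb{R}_{\ge0}$ is nondecreasing, and $\agg$ adds
the $\kappa$ largest values in each coordinate (or all values, if there are
fewer), for some $0\le\kappa\le\infty$. The cases $\kappa=1$ and
$\kappa=\infty$ are \emph{max} and \emph{sum} aggregation. The \emph{weights}
are the entries of the matrices, and we never restrict the signs of the biases
$\mathbf{b}$. A max-sum layer with nonnegative weights is monotonic. Our
constructions use the \emph{truncated ReLU} $\sigma(z)=\min(1,\max(0,z))$.

\begin{definition}\label{def:recurrent}
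A \emph{recurrent GNN} is a network given by two finite lists of max-sum
layers, the first applied once and the second repeated forever. Its weights,
biases, and threshold are rational, and its activations restrict to computable
functions from $\mathbb{Q}$ to $\mathbb{Q}$. It is a \emph{recurrent monotonic
GNN} if no weight is negative, and a \emph{max} GNN if it uses only max
aggregation.
\end{definition}

When we count negative weights, we count them in the two finite lists.
Arithmetic is exact, and we place no bound on the number of iterations.

\paragraph{Pebbling.}
In the \emph{pebble game} on a directed acyclic graph $H$, a pebble may be
placed on a vertex whose predecessors all carry pebbles, and any pebble may be
removed. We write $\peb(H,v)$ for the least number of pebbles that suffices to
reach $v$ from the empty configuration. All our graphs $H$ have in-degree at
most two. We use the following known bounds.
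\begin{enumerate}[label=(P\arabic*),leftmargin=32pt]
\item\label{P:general} If $H$ has $n$ vertices, then $\peb(H,v)=O(n/\log n)$
  \citep{hpv}. For all large $n$, some $H$ with at most $n$ vertices has a
  vertex $v$ with $\peb(H,v)=\Omega(n/\log n)$ \citep{ptc}.
\item\label{P:tree} A tree with $n$ vertices, directed towards its root, can be
  pebbled with $O(\log n)$ pebbles. The root of the complete binary tree with
  $h$ levels needs at least $h$ pebbles \citep{paterson}.
\item\label{P:pyramid} The \emph{pyramid} with $h$ levels has vertices $(i,j)$
  for $1\le j\le i\le h$, and for $i<h$ the predecessors of $(i,j)$ are
  $(i+1,j)$ and $(i+1,j+1)$. Its apex $(1,1)$ needs at least $h$ pebbles
  \citep{cook}.
\end{enumerate}
A \emph{run} on $H$ is a sequence of vertex sets $C_0=\emptyset,C_1,\dots$ in
which every vertex of $C_{t+1}\setminus C_t$ has all its predecessors in $C_t$.
If all sets of a run have size at most $b$ and one contains $v$, then
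$\peb(H,v)\le2b$: at each step, place the new pebbles and then remove the old
ones.

\section{Characterising Recurrent GNNs}\label{sec:char}

We first determine which monotone queries recurrent GNNs compute, and then
which of them remain when the weights must be nonnegative.

\subsection{Arbitrary Weights}

\begin{theorem}\label{thm:general}
A monotone query is computed by a recurrent GNN if and only if it is defined by
an r.e.\ set of tree-like rules. The GNN can be chosen to use truncated ReLU,
sum aggregation, and only one negative weight. If the rules have no
inequalities, max aggregation can be used instead of sum.
\end{theorem}

This is an effective, monotone counterpart of the characterisation of recurrent
GNNs by infinite disjunctions of modal formulas \citep{ahvonen}, and its proof
uses standard tools. Every vertex runs the same machine, which enumerates the
rules. To evaluate a body, each vertex keeps the truth values of subformulas on
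a stack, encoded in one rational number as in the work of \citet{siegelmann}.
The machine can be built with nonnegative weights, and so can the operations
that push a bit and read the top of the stack. Popping subtracts the top bit,
and this is the one negative weight.

\subsection{Nonnegative Weights}

Without a stack, intermediate results must be kept in separate coordinates,
unless they imply one another. If $P_1\supseteq P_2\supseteq\dots\supseteq P_m$,
then the number of these properties that hold at a vertex determines each of
them by a threshold test. This suggests the following measure.

\begin{definition}\label{def:width}
In a \emph{layered program}, the derived predicates are unary and are divided
into levels $1,\dots,L$, and level $L$ contains only $\Ans$. Each rule with a
head of level $t$ is tree-like, has depth at most one, and uses in its body
only input predicates and predicates of level $t-1$. Two derived predicates are
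\emph{comparable} if the query defined by one is contained in the query defined
by the other. The \emph{width} of the program is the largest number of pairwise
incomparable predicates in one level.
\end{definition}

Width does not limit the number of predicates in a level. The \emph{union} of a
family of programs is the query whose answers are the answers of its members.
The family has \emph{bounded width} if one number bounds the widths of all its
members.

\begin{theorem}\label{thm:width}
Let $Q$ be a query.
\begin{enumerate}
\item $Q$ is computed by a recurrent monotonic GNN if and only if it is the
  union of an r.e.\ family of layered programs of bounded width.
\item $Q$ is computed by a recurrent monotonic max GNN if and only if it is the
  union of such a family without inequalities.
\item $Q$ is computed by a monotonic network of finite dimension if and only if
  it is the union of some family of layered programs of bounded width.
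\end{enumerate}
\end{theorem}

To obtain programs from a network of dimension $d$, we take one accepting
computation and introduce a predicate `coordinate $i$ is at least $r$ in layer
$t$' for each value $r$ that occurs in it. The predicates of a level form $d$
chains, and monotonicity makes the resulting rules sound on all datasets.
Conversely, Dilworth's theorem splits each level of a program of width $w$ into
$w$ chains, and each chain fits into one coordinate.

For example, a recursive program whose rules are all tree-like is computed by a
recurrent monotonic GNN. We can split its rules into rules of depth at most one
and unfold $L$ rounds of their application, which gives a layered program whose
width is bounded independently of $L$. As another example, fix an r.e.\ set of
words over $\col$, and consider the constants from which some walk spells a
word in the set. This query is a union of programs of width one. It can be
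undecidable, so recurrent monotonic GNNs compute queries outside Datalog.

\section{A Datalog Query That Needs Negative Weights}\label{sec:lower}

The two characterisations do not by themselves separate the classes, since a
set of rules might always admit an equivalent presentation of bounded width. We
now show that this fails even for the unfolding of a small Datalog program.

\subsection{The Common Tree Query}

Over the signature $\{U,E^0,E^1\}$, let $\Qct$ be the query defined by the
following program.
\begin{gather*}
  U(x)\wedge U(y)\to P(x,y)\\
  E^0(x,x_0)\wedge E^0(y,y_0)\wedge P(x_0,y_0)\wedge
  E^1(x,x_1)\wedge E^1(y,y_1)\wedge P(x_1,y_1)\to P(x,y)\\
  E^0(x,y)\wedge E^1(x,z)\wedge P(y,z)\to\Ans(x)
\end{gather*}
A \emph{binary tree} is either the leaf $\circ$ or a pair $(T_0,T_1)$ of binary
trees. A constant $a$ \emph{accepts} $\circ$ if $U(a)$ holds, and it accepts
$(T_0,T_1)$ if, for both $c\in\{0,1\}$, some $c$-successor of $a$ accepts
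$T_c$. By induction on derivations and on trees, $P(a,b)$ is derived exactly
when $a$ and $b$ accept a common tree. Acceptance of a fixed tree is expressed
by a tree-like formula without inequalities. Hence $\Qct$ is defined by an
r.e.\ set of tree-like rules without inequalities, one for each binary tree,
and Theorem~\ref{thm:general} applies to it.

\begin{theorem}\label{thm:pebble}
Let $H$ be a directed acyclic graph with $n$ vertices and in-degree at most
two, and let $v^*$ be a vertex of $H$. There are a dataset $D_H$ with $O(n)$
facts and constants $p,q\in\dom(D_H)$ such that $p\in\Qct(D_H)$,
$q\notin\Qct(D_H)$, and every monotonic network of dimension less than
$\peb(H,v^*)/4$ satisfies
\[
  \x_t(p)\le\x_t(q)\quad\text{in every layer }t.
\]
The same holds for two-way monotonic networks.
\end{theorem}

The dataset contains a \emph{pattern} modelled on $H$, in which each constant
accepts exactly one tree. For each edge of the pattern, it also contains an
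\emph{impostor}: a constant that accepts everything except the trees with the
subtree which that edge provides. We call an edge leaving $u$ \emph{exposed} if
$u$ exceeds the impostor of that edge in some coordinate. Two observations
about edges that do not end in leaves drive the proof. First, the impostor
dominates all other constants of the pattern, so $u$ must be the unique maximum
of the pattern in that coordinate. In dimension $d$, at most $2d$ such edges
can thus be exposed at once. Second, an edge becomes exposed only if both edges
below it were exposed in the preceding layer. The exposed edges therefore
follow the rules of the pebble game, and $p$ can exceed $q$ only after the game
reaches $v^*$.

Because $p$ and $q$ lie in the same dataset and are compared in every layer,
the theorem is insensitive to several modelling choices. It applies if answers
are selected by a threshold on a limit of the features, or on the features at a
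globally chosen halting time. It also applies to layers with a global readout,
provided that they are monotonic for each fixed value of the readout: on a
fixed dataset, the readout is just a parameter of the layer.

\subsection{Bounds on the Dimension}

Applying Theorem~\ref{thm:pebble} to graphs that are hard to pebble gives the
separation.

\begin{corollary}\label{cor:ct}
The Datalog query $\Qct$ is computed by a recurrent max GNN with one negative
weight, but by no monotonic network of finite dimension, even a two-way one. A
monotonic network that agrees with $\Qct$ on all datasets with at most $n$
facts needs dimension $\Omega(n/\log n)$, and dimension $O(n)$ suffices.
\end{corollary}

The method also answers a quantitative question about the nonrecursive case.
The translation of rules into GNNs by \citet{maxsum} uses few layers and one
coordinate for each possible tree-like formula. If we instead allow any number
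of layers, the optimal dimension is as follows.

\begin{theorem}\label{thm:tight}
Consider tree-like rules without inequalities over the input signature
$\{U,E^0,E^1\}$.
\begin{enumerate}
\item Every finite set of such rules with at most $m$ atoms per rule is
  computed in dimension $O(\log m)$. For all large $m$, some single such rule
  needs dimension $\Omega(\log m)$.
\item Every nonrecursive program of such rules, with derived unary predicates
  allowed in bodies and at most $m$ atoms in total, is computed in dimension
  $O(m/\log m)$. For all large $m$, some such program needs dimension
  $\Omega(m/\log m)$.
\end{enumerate}
The upper bounds are attained by finite networks with nonnegative weights, max
aggregation, and truncated ReLU. The lower bounds hold for all monotonic
networks.
\end{theorem}

\section{Noncanonical Encodings}\label{sec:enc}

A GNN need not run on the graph of constants. \citet{maxsum} observed that pair
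encodings and higher-order GNNs can be described by rules that first build
another graph, whose vertices are functional terms. We now allow any encoding
of this kind.

\begin{definition}\label{def:encoding}
An \emph{encoding} $\Enc$ consists of a finite set of constant-free rules and a
term $o(x)$ whose only variable is $x$. A rule body is a conjunction of
function-free atoms, negated atoms, and inequalities over the input signature.
A head is a unary or binary atom over another signature and may contain
function symbols. The dataset $\Enc(D)$ consists of the heads of all rule
instances over $\dom(D)$ whose bodies hold in $D$, with ground terms regarded
as constants. \emph{Under $\Enc$}, a network computes the query whose answers
on $D$ are the constants $a$ such that $o(a)$ is an answer of the network on
$\Enc(D)$.
\end{definition}

An encoding can add inverse edges, connect all vertices to each other, or
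create a vertex for each $k$-tuple of constants and label it with its
isomorphism type. This is enough to recover $\Qct$. With a vertex $g(a,b)$ for
each pair of constants, the predicate $P$ becomes unary, the rules for $\Qct$
become tree-like, and Theorem~\ref{thm:width} applies. One might therefore hope
that every monotone query of a recurrent GNN is recovered by some encoding.

\begin{theorem}\label{thm:enc}
There is a query $Q^*$ over three unary and three binary predicates, defined by
an r.e.\ set of tree-like rules without inequalities, such that
\begin{enumerate}
\item $Q^*$ is computed under the canonical encoding by a recurrent max GNN
  with one negative weight, and
\item no monotonic network of finite dimension computes $Q^*$ under any
  encoding as in Definition~\ref{def:encoding}.
\end{enumerate}
\end{theorem}

The rules for $Q^*$ describe pyramids in which every vertex is repeated $m$
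times and each copy carries a binary code. A term may now mention several
constants, so a difference between two feature vectors can no longer be charged
to a single edge. Instead, we maintain a minimal set of pattern nodes that
accounts for all differences. An exchange argument bounds the size of this set
by the dimension times a polynomial in the code length. If $m$ exceeds the
number of variables in each encoding rule, these sets again yield a run on the
pyramid. The codes have logarithmic length, so such a run is too small to reach
the top.

\section{Conclusion}

We have characterised the queries of recurrent monotonic GNNs by layered
Datalog programs of bounded width, and we have shown that the bound on width is
a real restriction. Under the canonical encoding it excludes a three-rule
Datalog query that is computed with one negative weight, and another monotone
query is excluded under all the rule-based encodings we considered. Thus,
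nonnegative weights guarantee monotonicity, but they stop being sufficient for
all monotone queries once layers are iterated.

Several questions remain. The dimension needed for $\Qct$ on datasets with $n$
facts is determined only up to a factor of $\log n$. We do not know whether it
is decidable if a given Datalog program is equivalent to a recurrent monotonic
GNN. Finally, our lower bounds hold for every precision and running time, but
our constructions use exact arithmetic and many iterations. It would be
interesting to characterise both classes under limits on these resources.

\appendix

\section{Proofs for Section~\ref{sec:char}}\label{app:char}

We write $\Diamond_c^j\psi$ for the condition that at least $j$ different
$c$-successors satisfy $\psi$. By Hall's marriage theorem, formula
\eqref{eq:block} is equivalent to
\begin{equation}\label{eq:hall}
  \bigwedge_{\emptyset\ne J\subseteq\{1,\dots,n\}}
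  \Diamond_c^{|J|}\bigvee_{i\in J}\varphi_i.
\end{equation}
Thus, every tree-like formula can be effectively rewritten using unary atoms,
truth, $\wedge$, $\vee$, and the operators $\Diamond_c^j$. If it has no
inequalities, only $j=1$ occurs.

Let $\agg$ be sum or max. An \emph{instruction} on $m$ \emph{registers}
$r_1,\dots,r_m$ is a max-sum layer from dimension $m$ to $m$ with rational
parameters, activation $\sigma$, and aggregation $\agg$. A sequence of
instructions defines a network with threshold $1$. Its first layer copies the
input to $r_2,\dots,r_{\delta+1}$ and sets the other registers to $0$, and its
remaining layers are the instructions. All registers have values in $[0,1]$,
where $\sigma$ is the identity, so a layer can copy any of them unchanged.

\begin{lemma}\label{lem:control}
The query of a computable infinite sequence over a finite set of instructions
is computed by a recurrent GNN with activation $\sigma$ and aggregation $\agg$.
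The only negative weights of this GNN are those of the instructions, each
occurring once.
\end{lemma}

\begin{proof}
Counter machines simulate Turing machines \citep{minsky}. Hence there is a
deterministic, nonhalting counter machine whose states are labelled by
instructions or by the identity, and whose run spells the given sequence with
identities inserted.

We represent the state by a unit vector and a counter value $n$ by $2^{-n}$.
If $z$ represents a counter, then $\sigma(2z-1)$ is its zero test, and $z/2$
and $\sigma(2z)$ are its increment and decrement. For $g\in\{0,1\}$ and
$z\in[0,1]$ we have
\begin{equation}\label{eq:gate}
  g\cdot z=\sigma(z+g-1).
\end{equation}
So a fixed number of layers can compute which transition applies, multiply each
candidate successor configuration by the indicator of its transition, and add
the results. These layers use no aggregation. The initial configuration is set
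by biases, so all vertices run the machine in step.

We remove negative weights from these layers by keeping, for each of their
coordinates $z$, also the coordinate $\bar z=1-z$. Since
$1-\sigma(e)=\sigma(1-e)$, both coordinates are obtained by applying $\sigma$
to affine functions of the preceding layer. In these functions, a term
$-\alpha z$ with $\alpha>0$ can be replaced by $\alpha\bar z-\alpha$.

The repeated block now has four parts. It computes the results of all
instructions and of the identity side by side. It uses \eqref{eq:gate} to
multiply each result by the sum of the indicators of the states with that
label. It adds the products to obtain the new registers. Finally, it performs a
step of the machine. All values needed later are copied, and the first
coordinate of every layer holds the current value of $r_1$.
\end{proof}

The \emph{basic} instructions overwrite one register with one of
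\[
  0,\qquad 1,\qquad r_i/2,\qquad \sigma(r_i+r_j),\qquad \sigma(r_i+r_j-1),
  \qquad \sigma(\agg_c\,r_i),
\]
where $\agg_c\,r_i$ aggregates $r_i$ over the $c$-successors, and they leave
the other registers unchanged. Their weights are nonnegative. With a constant
number of scratch registers, finite sequences of basic instructions perform the
following operations, where $\varepsilon=2^{-e}$ and $1\le j\le2^e$.
\begin{itemize}
\item They copy registers, compute $\vee$ and $\wedge$ of bits, and produce any
  dyadic constant in $[0,1]$.
\item They test whether $r_i\ge j\varepsilon$, provided that $r_i$ is a
  multiple of $\varepsilon$. Using the constant $1-(j-1)\varepsilon$, compute
  $\sigma(r_i-(j-1)\varepsilon)$, and then double the result $e$ times.
\item They apply $\Diamond_c^j$ to a bit. With sum aggregation, halve the bit
  $e$ times, aggregate, and test whether the result is at least
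  $j\varepsilon$. With max aggregation, $\Diamond_c^1$ is a single instruction.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider an r.e.\ set of tree-like rules. We add a stack register $s$, a bit
register $b$, and the instructions
\[
  s:=\sigma(s/4+b/2+1/4),\qquad b:=\sigma(4s-2),\qquad s:=\sigma(4s-2b-1).
\]
For $s\in[0,1)$, the first pushes $b$: its result lies in $[1/4,1/2)$ if $b=0$
and in $[3/4,1)$ if $b=1$. The second therefore reads the top bit, after which
the third restores the previous value of $s$. We enumerate the rules, rewrite
each body using \eqref{eq:hall}, evaluate it in postfix order on the stack, and
replace $r_1$ by its disjunction with the result. While waiting for the next
rule, we execute an instruction that resets a scratch register. This gives a
computable sequence over a finite set of instructions with one negative weight,
and Lemma~\ref{lem:control} applies.

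Conversely, let a recurrent GNN computes a monotone query $Q$. For
$a\in\dom(D)$, let $W_t(D,a)$ be the following dataset. Its constants are the
walks from $a$ of length at most $t$, with the colours of the steps recorded. A
walk has the unary facts of its endpoint, and a $c$-edge to each of its
extensions by one $c$-step. We add a fresh constant with an edge to the empty
walk, which we call the root, so that the root always occurs in a fact. For
each triple $(D,a,t)$ with $t\ge1$ and $\x_t(a)_1\ge\theta$, take the tree-like
rule whose body describes the tree of walks in $W_t(D,a)$, with inequalities
between any two $c$-successors of the same walk. These rules form an r.e.\ set,
and they derive every answer of $Q$.

Suppose that the body of the rule for $(D,a,t)$ holds at $a'$ in $D'$. The root
of $W_t(D,a)$ has the same vector as $a$ in layer $t$, so it is an answer of
$Q$. Form $D''$ from the disjoint union of $W_t(D',a')$ and $D'$ by adding
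$c$-edges from each walk of length $t$ to the $c$-successors of its endpoint in
$D'$. By induction on the layers, every walk in $D''$ has the same vectors as
its endpoint in $D'$. Because of the inequalities, the match of the body
induces an injective homomorphism from $W_t(D,a)$ to $D''$ that preserves the
root. Since $Q$ is monotone and invariant under isomorphism, the root is in
$Q(D'')$. Hence $a'\in Q(D')$.
\end{proof}

\begin{lemma}\label{lem:evaluate}
From a layered program of width at most $w$, one can compute a finite sequence
of basic instructions on $2w+\delta+O(1)$ registers that preserves the input
and replaces the bit $r_1$ by its disjunction with $\Ans$. The sequence uses
sum aggregation, or max aggregation if the program has no inequalities.
\end{lemma}

\begin{proof}
Each derived predicate unfolds into a finite union of conjunctive queries with
inequalities. Containment between such queries is decidable, because a
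counterexample can be reduced to the facts used by one match together with one
fact that mentions the answer. By the theorem of \citet{dilworth}, each level
can be partitioned into at most $w$ chains under containment, and we can find
such a partition by search.

Choose $\varepsilon=2^{-e}$ so that $2^e$ exceeds the size of the program. We
represent a chain $P_1\supseteq\dots\supseteq P_m$ by a register holding
$\varepsilon$ times the number of its predicates that are true at the vertex.
Then $P_j$ holds exactly when this register is at least $j\varepsilon$.

Suppose that $w$ registers represent level $t-1$. By \eqref{eq:hall}, a
predicate of level $t$ is a disjunction of conjunctions of unary atoms and
conditions $\Diamond_c^j\psi$, where $\psi$ is a disjunction of conjunctions of
unary atoms. We evaluate this expression with one accumulator for each of its
four Boolean levels, obtaining each atom by a threshold test or from the input.
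This takes a constant number of scratch registers. We multiply the resulting
bit by $\varepsilon$ and add it to the register of its chain, in a second bank
of $w$ registers that we have set to zero. When the level is complete, the
banks exchange roles. The last level yields $\Ans$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Given a family of bounded width, we concatenate the sequences that
Lemma~\ref{lem:evaluate} provides for its countably many members, padding as
before when necessary. This yields a monotonic network of finite dimension for
the union. If the family is r.e., the sequence can be made computable, and
Lemma~\ref{lem:control} yields a recurrent monotonic GNN. Without inequalities,
it can be taken to be a max GNN.

Conversely, consider a monotonic network of dimension $d$, a dataset $D$, and
$a$ and $L\ge1$ with $\x_L(a)_1\ge\theta$. For $1\le t<L$, each coordinate $i$,
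and each $r\in\{\x_t(u)_i\mid u\in\dom(D)\}$, introduce a predicate $P_{t,i,r}$
of level $t$. For $u\in\dom(D)$, let $\psi_{0,u}(x)$ be the conjunction of all
$U_i(x)$ with $U_i(u)\in D$, and for $1\le t<L$ let
\[
  \psi_{t,u}(x)=\bigwedge_i P_{t,i,\x_t(u)_i}(x).
\]
For $1\le t\le L$, let $\varphi_{t,u}$ be
\[
  \psi_{t-1,u}(x)\wedge\bigwedge_{E^c(u,v)\in D}
  \big(E^c(x,y_{c,v})\wedge\psi_{t-1,v}(y_{c,v})\big)
\]
together with all inequalities $y_{c,v}\not\approx y_{c,v'}$ for $v\ne v'$. The
program has the rules $\varphi_{t,u}\to P_{t,i,r}(x)$ for $r\le\x_t(u)_i$, and
the rule $\varphi_{L,a}\to\Ans(x)$.

If $r\le r'$, then every body for $P_{t,i,r'}$ is also a body for $P_{t,i,r}$.
Each level thus consists of at most $d$ chains, and the width is at most $d$.
By induction, $\psi_{t,u}$ holds at $u$ in $D$, so the program derives
$\Ans(a)$.

Now let $D'$ be any dataset, with feature vectors $\x'_t$. We claim that
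$\x_t(u)\le\x'_t(b)$ whenever $\psi_{t,u}$ holds at $b$. This is clear for
$t=0$. If the claim holds for $t-1$ and $\varphi_{t,u}$ holds at $b$, then the
match supplies the injections required by Definition~\ref{def:network}, so
$\x_t(u)\le\x'_t(b)$. It follows that $P_{t,i,r}(b)$ implies $\x'_t(b)_i\ge r$,
which gives the claim for $t$. The same argument for $t=L$ shows that every
answer of the program is an answer of the network.

The query of the network is therefore the union of these programs over all
$(D,a,L)$. For a recurrent GNN, all features are computable rationals, so the
family is r.e. For a max GNN we can omit the inequalities, since the comparison
of maxima does not need the map between the multisets to be injective.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We fix $H$ and $v^*$ as in Theorem~\ref{thm:pebble}. We add a new source $s$,
and we give every other vertex $v$ an ordered pair $(v_0,v_1)$ of predecessors.
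A single predecessor is listed twice, and an original source receives $(s,s)$.
Deleting $s$ from a run on the extended graph gives a run on $H$.

\paragraph{The pattern.}
We build an acyclic graph $\Pi$ whose nodes are \emph{leaves} and
\emph{internal} nodes. Each internal node $u$ has a $0$-child $u.0$ and a
$1$-child $u.1$. We call a pair $(v,c)$ with $v\ne s$ and $c\in\{0,1\}$ a
\emph{use} of the vertex $v_c$. If a vertex $v$ has $m_v$ uses, we create
internal nodes $v^0,\dots,v^{m_v+1}$ and assign its uses bijectively to
$v^1,\dots,v^{m_v}$. We write $\langle v,c\rangle$ for the node assigned to the
use $(v,c)$. For $v\ne s$, we also create an internal node $\hat v$. The
children are given below, where each occurrence of `leaf' is a fresh node.
\[
\begin{array}{l|ll}
  u & u.0 & u.1\\\hline
  s^0 & \text{leaf} & \text{leaf}\\
  v^i\quad(i\ge1) & v^{i-1} & \text{leaf}\\
  v^0\quad(v\ne s) & \hat v & \langle v,1\rangle\\
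  \hat v & \text{leaf} & \langle v,0\rangle
\end{array}
\]
Every node has at most one $0$-parent and at most one $1$-parent. Let $r$ be
the last node $(v^*)^{m_{v^*}+1}$ created for $v^*$; it has no parent. We view
$\Pi$ as a dataset with facts $E^c(u,u.c)$ for internal nodes $u$, and $U(u)$
for leaves $u$. Each node $u$ then accepts exactly one tree $T_u$.

Distinct internal nodes accept distinct trees. To see this, suppose that
$T_u=T_{u'}$ and use induction on the height. If both children of $u$ are
leaves, then $u=u'=s^0$. Otherwise some $u.c$ is internal, so $u.c=u'.c$ by
induction, and $u=u'$ because $c$-parents are unique.

\paragraph{The impostors.}
The set $Z$ consists of constants $\top$ and $z_\circ$, and a constant
$z_{u,c}$ for each internal node $u$ and each $c\in\{0,1\}$. All of them except
$z_\circ$ satisfy $U$. Their edges are as follows.
\begin{itemize}
\item $\top$ has edges of both colours to every member of $Z$, including
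  itself.
\item $z_\circ$ has edges of both colours to $\top$.
\item $z_{u,c}$ has a $(1-c)$-edge to $\top$. It has a $c$-edge to $z_\circ$ if
  $u.c$ is a leaf, and $c$-edges to $z_{u.c,0}$ and $z_{u.c,1}$ otherwise.
\end{itemize}
Clearly $\top$ accepts all trees, and $z_\circ$ accepts all trees except
$\circ$. Moreover,
\begin{equation}\label{eq:impostor}
  z_{u,c}\text{ rejects exactly the trees }(T_0,T_1)\text{ with }T_c=T_{u.c}.
\end{equation}
This follows by induction on the height of $u$, since the $c$-successors of
$z_{u,c}$ together accept exactly the trees other than $T_{u.c}$.

\paragraph{The dataset.}
The dataset $D_H$ consists of $\Pi$, two further copies $\Pi'$ and $\Pi''$, the
facts about $Z$, and the facts
\[
  E^0(p,r'),\qquad E^1(p,r),\qquad E^0(q,r''),\qquad E^1(q,z_{r,0}),
\]
where $p$ and $q$ are fresh, and $u'$ and $u''$ now denote the copies of a node
$u$. It has $O(n)$ facts. Both $r'$ and $r$ accept $T_r$, so $p\in\Qct(D_H)$.
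The only tree accepted by $r''$ is rejected by $z_{r,0}$, so
$q\notin\Qct(D_H)$.

We fix a two-way monotonic network of dimension $d$; this includes the one-way
case. A \emph{kind} of neighbour is a colour together with a direction. Every
constant in $\Pi\cup\Pi'\cup\{p\}$ has at most one neighbour of each kind, and
all its neighbours lie in this set. For such a constant $u$ and any constant
$z$, monotonicity gives the following principle.
\begin{quote}
$(\ast)$ Suppose that $\x_t(u)\le\x_t(z)$, and that for each neighbour $u_1$ of
$u$ there is a neighbour $z_1$ of $z$ of the same kind with
$\x_t(u_1)\le\x_t(z_1)$. Then $\x_{t+1}(u)\le\x_{t+1}(z)$.
\end{quote}

\begin{lemma}\label{lem:dominate}
For every $t$, we have $\x_t(u)\le\x_t(\top)$ for all
$u\in\Pi\cup\Pi'\cup\{p\}$. Moreover, $\x_t(u)\le\x_t(z)$ whenever $u\in\Pi$
and $z\in Z$ accepts $T_u$.
\end{lemma}

\begin{proof}
The first claim follows from $(\ast)$ by induction, since $\top$ satisfies $U$
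and is its own neighbour of every kind. The second holds for $t=0$, because
$U(u)$ implies $T_u=\circ$ and hence $U(z)$. For the inductive step, if $u$ has
a $c$-child, then some $c$-successor of $z$ accepts $T_{u.c}$, and it lies in
$Z$. A $c$-predecessor of $u$ is dominated by $\top$, which is a
$c$-predecessor of $z$. Hence $(\ast)$ applies.
\end{proof}

We identify an edge of $\Pi$ with a pair $(u,c)$, where $u$ is internal. It is
\emph{proper} if $u.c$ is internal, and it is \emph{exposed in layer $t$} if
$\x_t(u)\not\le\x_t(z_{u,c})$. No edge is exposed in layer $0$, since
$\x_0(u)=0$ for internal $u$.

\begin{lemma}\label{lem:few}
At most $2d$ proper edges are exposed in any layer.
\end{lemma}

\begin{proof}
Let $(u,c)$ be proper and exposed in layer $t$, and choose a coordinate $i$
with $\x_t(u)_i>\x_t(z_{u,c})_i$. Let $w\ne u$ be an internal node of $\Pi$.
Then $w.c\ne u.c$, and $u.c$ is internal, so $T_{w.c}\ne T_{u.c}$. By
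\eqref{eq:impostor}, $z_{u,c}$ accepts $T_w$. Lemma~\ref{lem:dominate} now
gives
\[
  \x_t(w)_i\le\x_t(z_{u,c})_i<\x_t(u)_i.
\]
So $u$ is the unique internal node of $\Pi$ that maximises coordinate $i$.
There are at most $d$ such nodes, and each has two edges.
\end{proof}

\begin{lemma}\label{lem:step}
If a proper edge $(u,c)$ is exposed in layer $t+1$ but not in layer $t$, then
both edges of $u.c$ are exposed in layer $t$.
\end{lemma}

\begin{proof}
We have $\x_t(u)\le\x_t(z_{u,c})$. Suppose that some edge $(u.c,c')$ is not
exposed in layer $t$. Then $u.c$ is dominated in that layer by $z_{u.c,c'}$,
which is a $c$-successor of $z_{u,c}$. All other neighbours of $u$ are
dominated by $\top$, which is a neighbour of $z_{u,c}$ of each of the other
three kinds. By $(\ast)$, the edge $(u,c)$ is not exposed in layer $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pebble}]
We label each proper edge by a vertex of the extended graph. An edge into $v^i$
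has label $v$, and the edge into $\hat v$ has label $v_0$. Let $C_t$ be the set
of labels of the proper edges exposed in layer $t$. Then $C_0=\emptyset$, and
$|C_t|\le2d$ by Lemma~\ref{lem:few}.

To see that these sets form a run, let $v\in C_{t+1}\setminus C_t$. Some proper
edge with label $v$ is exposed in layer $t+1$ but not in layer $t$. By
Lemma~\ref{lem:step}, both edges of its endpoint $w$ are exposed in layer $t$.
If $w=v^i$ with $i\ge1$, or if $w=\hat g$ with $g_0=v$, then $w$ has a proper
edge with label $v$, contradicting $v\notin C_t$. Hence $w=v^0$. Either $v=s$,
which has no predecessors, or the two edges of $w$ are proper and have labels
$v_0$ and $v_1$. In both cases, all predecessors of $v$ lie in $C_t$.

If $4d<\peb(H,v^*)$, then no $C_t$ contains $v^*$. The edge $(r,0)$ is proper
and has label $v^*$, so
\begin{equation}\label{eq:root}
  \x_t(r)\le\x_t(z_{r,0})\quad\text{for all }t.
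\end{equation}
Using \eqref{eq:root} and $(\ast)$, a simultaneous induction on $t$ shows that
$\x_t(p)\le\x_t(q)$, and that $\x_t(u')\le\x_t(u'')$ for all $u\in\Pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ct}]
The GNN with one negative weight is provided by Theorem~\ref{thm:general}. If
$\x_t(p)\le\x_t(q)$ for all $t$, then a network that selects $p$ also selects
$q$. The lower bounds thus follow from Theorem~\ref{thm:pebble} and
\ref{P:general}.

For the upper bound, let $D$ have at most $n$ facts, and let $a\in\Qct(D)$ be
witnessed by a common tree of height $h$. For $u\in\dom(D)$, we define
predicates $S_{t,u}$ of level $t$. The body for $S_{t,u}(x)$ contains $U(x)$ if
$U(u)\in D$. If $t>1$, it also contains $E^c(x,y)\wedge S_{t-1,v}(y)$, with a
fresh $y$, for each $E^c(u,v)\in D$. The fact $S_{t,u}(u)$ is derived on $D$.
In any dataset, a constant satisfying $S_{t,u}$ accepts every tree of height
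less than $t$ that $u$ accepts in $D$. Taking $S_{h+2,a}$ as $\Ans$ therefore
gives a layered program of width at most $2n$ that derives $\Ans(a)$ on $D$ and
derives only answers of $\Qct$. There are finitely many pairs $(D,a)$ up to
isomorphism, and Lemma~\ref{lem:evaluate} evaluates their programs one after
another in dimension $O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
A nonrecursive program with $m$ atoms is a circuit with $O(m)$ gates. The gates
are $U$, Boolean constants, binary $\wedge$ and $\vee$, and $\Diamond_c^1$. A
pebbling of this circuit gives a sequence of basic instructions with one
register per pebble, so \ref{P:general} yields the second upper bound. For a
single rule over the input predicates the circuit is a tree, and \ref{P:tree}
gives $O(\log m)$ registers. We reuse these registers for all rules and collect
the results in $r_1$, which gives the first upper bound.

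For the lower bounds, consider the query that selects the constants accepting
$T_r$. On $D_H$, it selects $r$ but not $z_{r,0}$. By \eqref{eq:root}, every
monotonic network for it has dimension at least $\peb(H,v^*)/4$. The query is
defined by a nonrecursive program with one rule of constant size for each node
of $\Pi$, so \ref{P:general} gives the second lower bound. Now let $H$ be the
complete binary tree with $h$ levels and $v^*$ its root. Each of the $2^h$ uses
of $s$ contributes a subtree of size $O(2^h)$ to $T_r$, and the rest of $T_r$
has size $O(2^h)$. The query is thus defined by one rule with $O(4^h)$ atoms,
and \ref{P:tree} gives the first lower bound.
\end{proof}

\section{Proofs for Section~\ref{sec:enc}}\label{app:enc}

\paragraph{The query.}
The signature has unary predicates $B_0,B_1,\Last$ and binary predicates
$E,F,G$. For integers $m,j\ge1$, let $H$ be the pyramid with $h=2^j$ levels,
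and let $\ell=2^m(2j+1)$. Note that $\ell$ determines $m$ and $j$.

A \emph{node} is a pair $(v,i)$ with $v\in H$ and $1\le i\le m$. Its
\emph{children} are all nodes $(v',i')$ such that $v'$ is a predecessor of $v$.
Two distinct nodes with a common parent are \emph{siblings}. A node has at most
$2m$ children, $2m$ parents, and $4m^2$ siblings. There are at most
$mh^2\le2^\ell$ nodes, so we can computably assign to them distinct
\emph{codes} in $\{0,1\}^\ell$.

For a node $u$ with code $b_1\cdots b_\ell$, let $\chi_u(x)$ be
\[
  \bigwedge_{i=1}^{\ell}\big(F(y_{i-1},y_i)\wedge G(y_i,z_i)\wedge
  B_{b_i}(z_i)\big)\wedge\Last(y_\ell),\qquad\text{where }y_0=x.
\]
Using fresh variables for every occurrence of a subformula, define
\[
  \varphi_u(x)=\chi_u(x)\wedge\bigwedge_{w\text{ a child of }u}
  \big(E(x,x_w)\wedge\varphi_w(x_w)\big).
\]
Let $r$ be the first copy of the apex. The query $Q^*$ is defined by the rules
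$\varphi_r\to\Ans(x)$ for all $m$ and $j$. They form an r.e.\ set of tree-like
rules without inequalities, so the first claim of Theorem~\ref{thm:enc} follows
from Theorem~\ref{thm:general}.

For the second claim, we fix an encoding $\Enc$ and a monotonic network of
finite dimension. Let $d$ bound the dimensions of all layers, including the
input layer. Let $k\ge1$ bound the number of variables in a rule of $\Enc$. We
put $m=k+1$ and $\lambda=4m^2+k$, and we choose $j$ at the end of the proof.

\paragraph{Two datasets.}
A \emph{partial code} is a partial function $\gamma$ from $\{1,\dots,\ell\}$ to
$\{0,1\}$. Its \emph{size} is the size of its domain, and it \emph{fits} a node
if it is a restriction of the code of that node. Given a node $u$ and $n$ other
nodes, there is a partial code of size at most $n$ that fits $u$ and none of
the others.

To \emph{attach $\gamma$} to a constant $a$, which we also write as $(a,0)$, we
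add the facts $F((a,i-1),(a,i))$ for $1\le i\le\ell$, and the fact
$\Last((a,\ell))$. Whenever $\gamma(i)$ is undefined or equals the bit $b$, we
also add $G((a,i),(a,i,b))$ and $B_b((a,i,b))$. We call $a$ the \emph{owner} of
these constants, itself included. The rest of the name of such a constant is
its \emph{position}, and there are $3\ell+1$ possible positions. The formula
$\chi_u$ holds at $a$ exactly when $\gamma$ fits $u$.

The dataset $D^+$ consists of the nodes, with an $E$-edge from each node to
each of its children, and with the full code attached to each node. Clearly
$r\in Q^*(D^+)$.

A \emph{type} is a pair $(\gamma,\mu)$, where $\gamma$ is a partial code and
the \emph{mark} $\mu$ is a node or is absent. This type \emph{fails} a node $u$
if $\gamma$ does not fit $u$, or if $\mu$ is a child of $u$. An edge from type
$(\gamma,\mu)$ to type $\beta$ is \emph{allowed} if $\mu$ is absent or $\beta$
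fails $\mu$.

We take a finite directed graph without loops whose \emph{elements} have types
and whose edges are all allowed. Its elements are partitioned into
\emph{pools}, one for each node, and we require the following property.
\begin{quote}
(Ext) Let $Y$ be a set of fewer than $k$ elements and $\beta$ a type, and
prescribe any set of allowed edges, in either direction, between $Y$ and a new
element of type $\beta$. Then every pool contains an element outside $Y$ of
type $\beta$ whose edges to and from $Y$ are exactly the prescribed ones.
\end{quote}
Such a graph exists. Take $N$ elements for each type and pool, and include each
allowed edge between distinct elements independently with probability $1/2$.
There are polynomially many requirements in $N$, and each fails with
probability at most $(1-4^{-k})^{N-k}$.

The dataset $D^-$ is this graph, with edge predicate $E$ and with the partial
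code of each element attached to it. If the type of an element $b$ fails $u$,
then $\varphi_u$ does not hold at $b$. Indeed, either $\chi_u$ is false at $b$,
or the mark $\mu$ of $b$ is a child of $u$. In the second case, all
$E$-successors of $b$ have types that fail $\mu$, so by induction none of them
satisfies $\varphi_\mu$. The rules of $Q^*$ for other values of $m$ and $j$ do
not apply at any element, because they require $\Last$ at a different distance.
Hence no element whose type fails $r$ belongs to $Q^*(D^-)$.

\paragraph{Matches.}
We compare the two datasets using partial maps, as in the existential pebble
game of \citet{kolaitis}. A \emph{match} is an injective map $\pi$ from a set
of at most $k$ nodes to elements, subject to two conditions.
\begin{itemize}
\item It preserves both the presence and the absence of $E$-edges.
\item For each $u$ in its domain, the partial code of $\pi(u)$ has size at most
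  $\lambda$, fits $u$, and fits no sibling of $u$.
\end{itemize}
A node $\mu$ is \emph{critical} for $\pi$ if, for some $u$, it is both the mark
of $\pi(u)$ and a child of $u$.

A match acts on constants by changing their owners and keeping their positions.
This action is an isomorphism between induced subdatasets of $D^+$ and $D^-$.
It therefore preserves the body of each rule instance of $\Enc$ whose owners
lie in the domain of the match. We extend the action to terms.

For a set $S$ of nodes, let
\[
  S^+=S\cup\{w\mid\text{at most $k$ children of $w$ lie outside $S$}\}.
\]

\begin{lemma}\label{lem:extend}
Let $\pi$ be a match with no critical node in $S^+$, and let $X$ be a set of at
most $k$ nodes that contains its domain. Then $\pi$ extends to a match on $X$
that has no critical node in $S$ and maps each new node $w$ into the pool of
$w$.
\end{lemma}

\begin{proof}
Call the nodes in the domain of $\pi$ \emph{old}. We choose a type for each new
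node $w$. Its partial code fits $w$, but it fits no sibling of $w$ and no node
other than $w$ that is the mark of an element in the range of $\pi$. Size
$\lambda$ suffices for this. If $w$ is not critical for $\pi$, its type has no
mark. If $w$ is critical, then $w\notin S^+$, so more than $k$ children of $w$
lie outside $S$. We then take as its mark a child outside $S\cup X$.

We check that, for all $u,w\in X$ with $w$ a child of $u$ and at least one of
them new, the edge between their types is allowed. Suppose that the type for
$u$ has a mark $\mu$.
\begin{itemize}
\item If $u$ is old and $\mu=w$, then $w$ is new and critical. Its mark is a
  child of $w$, so its type fails $\mu$.
\item If $u$ is old and $\mu\ne w$, then $w$ is new, and its partial code does
  not fit $\mu$.
\item If $u$ is new, then $\mu$ is a child of $u$ outside $X$, and hence a
  sibling of $w$. The partial code for $w$ does not fit $\mu$, whether $w$ is
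  old or new.
\end{itemize}
Applying (Ext) to the new nodes one at a time now gives the extension. All new
marks lie outside $S$.
\end{proof}

We write $\x_t^+$ and $\x_t^-$ for the feature vectors on $\Enc(D^+)$ and
$\Enc(D^-)$. If a term is not a constant of $\Enc(D^-)$, we set all coordinates
of its vector $\x_t^-$ to $-1$. Consider a term $\tau\in\dom(\Enc(D^+))$ and a
match $\pi$ whose domain is the set of owners of the constants in $\tau$. The
pair $(\tau,\pi)$ is \emph{bad in layer $t$} if
$\x_t^+(\tau)\not\le\x_t^-(\pi\tau)$. A set $S$ of nodes \emph{covers} layer
$t$ if the match of every pair that is bad in layer $t$ has a critical node in
$S$.

\begin{lemma}\label{lem:cover}
The set $\emptyset^+$ covers layer $0$. If $S$ covers layer $t$, then $S^+$
covers layer $t+1$.
\end{lemma}

\begin{proof}
Consider a pair $(\tau,\pi)$. Each fact of $\Enc(D^+)$ that has $\tau$ as an
argument is derived by a rule instance whose constants have at most $k$ owners,
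including those of $\tau$.

If $\pi$ has no critical node in $\emptyset^+$, then Lemma~\ref{lem:extend}
transfers every such instance to $D^-$. Thus $\pi\tau$ is a constant of
$\Enc(D^-)$ and has all the unary facts of $\tau$. So the pair is not bad in
layer $0$.

Now let $S$ cover layer $t$, and let $\pi$ have no critical node in $S^+$. Then
$\x_t^+(\tau)\le\x_t^-(\pi\tau)$. Fix a colour $c$ of the encoded signature.
For each $c$-successor $\tau'$ of $\tau$, choose a rule instance that derives
the edge, and use Lemma~\ref{lem:extend} to extend $\pi$ to a match $\pi'$ on
the owners of that instance. Then $\pi'\tau'$ is a $c$-successor of $\pi\tau$.
The restriction of $\pi'$ to the owners of $\tau'$ has no critical node in $S$,
so $\x_t^+(\tau')\le\x_t^-(\pi'\tau')$.

The resulting map $\tau'\mapsto\pi'\tau'$ is injective, although $\pi'$ depends
on $\tau'$. Indeed, we recover $\tau'$ by replacing each owner in the range of
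$\pi$ with its preimage, and each other owner with the node of its pool.
Monotonicity of the layer now gives
$\x_{t+1}^+(\tau)\le\x_{t+1}^-(\pi\tau)$.
\end{proof}

\begin{lemma}\label{lem:small}
There are constants $C$ and $K$, depending only on $\Enc$, such that every
inclusion-minimal cover of a layer has at most $Cd\ell^K$ nodes.
\end{lemma}

\begin{proof}
Let $S$ be a minimal cover of layer $t$. For each $e\in S$, minimality provides
a pair $(\tau_e,\pi_e)$ that is bad in layer $t$ and has $e$ as its only
critical node in $S$. List the owners of $\tau_e$ without repetition as
$u^e_1,\dots,u^e_n$, where $n\le k$. The \emph{profile} of $e$ consists of the
following data.
\begin{enumerate}
\item A term from a rule head of $\Enc$ of which $\tau_e$ is an instance and,
  for each of its variables, the position of the substituted constant and the
  index of its owner.
\item The $E$-edges among $u^e_1,\dots,u^e_n$, as a relation on indices.
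\item The partial codes of $\pi_e(u^e_1),\dots,\pi_e(u^e_n)$.
\item For each index $a$, a partial code $\gamma_a$ of size at most $2m$ that
  fits $u^e_a$. If $\pi_e(u^e_a)$ has a mark that is not a child of $u^e_a$, we
  choose $\gamma_a$ so that it fits no parent of that mark.
\item A coordinate $i$ with $\x_t^+(\tau_e)_i>\x_t^-(\pi_e\tau_e)_i$.
\end{enumerate}
There are $3\ell+1$ positions and at most $(2\ell+1)^\lambda$ partial codes of
size at most $\lambda$. So the number of profiles is at most $d$ times a
polynomial in $\ell$ that depends only on $\Enc$. It remains to show that at
most $2mk$ nodes share a profile.

Among the nodes with a given profile, choose $e$ with the largest value of
$\x_t^+(\tau_e)_i$, and let $f$ be any node with that profile. Define $\pi$ by
$\pi(u^e_a)=\pi_f(u^f_a)$ for all $a$. By items 2 and 3, $\pi$ is a match, and
by item 1, $\pi\tau_e=\pi_f\tau_f$. Therefore
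\[
  \x_t^+(\tau_e)_i\ \ge\ \x_t^+(\tau_f)_i\ >\ \x_t^-(\pi_f\tau_f)_i
  \ =\ \x_t^-(\pi\tau_e)_i,
\]
so $(\tau_e,\pi)$ is bad in layer $t$. Since $S$ is a cover, there is an index
$a$ such that the mark $\mu$ of $\pi_f(u^f_a)$ lies in $S$ and is a child of
$u^e_a$. Thus $\gamma_a$ fits a parent of $\mu$, namely $u^e_a$. By item 4 for
$f$, the node $\mu$ must then be a child of $u^f_a$. So $\mu$ is critical for
$\pi_f$, and hence $\mu=f$. We have shown that $f$ is a child of one of the at
most $k$ owners of $\tau_e$, which leaves at most $2mk$ possibilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enc}]
Only the second claim remains. Put $S_{-1}=\emptyset$. By
Lemma~\ref{lem:cover}, we can successively choose a minimal cover
$S_t\subseteq S_{t-1}^+$ of each layer $t\ge0$. Let $V_t$ be the set of
vertices $v$ of the pyramid that have a copy $(v,i)$ in $S_t$.

The sets $V_{-1},V_0,V_1,\dots$ form a run. Indeed, if
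$(v,i)\in S_t\setminus S_{t-1}$, then at most $k$ of its children lie outside
$S_{t-1}$. Each predecessor of $v$ has $m>k$ copies, so one of them lies in
$S_{t-1}$.

By Lemma~\ref{lem:small}, every $V_t$ has size at most $Cd\ell^K$. For our
fixed $m$, the number $\ell$ is linear in $j$, whereas $h=2^j$. We can
therefore choose $j$ with $2Cd\ell^K<h-1$. The vertex $v^\circ=(2,1)$ is the
apex of a pyramid with $h-1$ levels, so by \ref{P:pyramid} it lies in no $V_t$.

Let $\mu=(v^\circ,1)$, which is a child of $r$. Let $b$ be an element with the
empty partial code and the mark $\mu$. Its type fails $r$, so
$b\notin Q^*(D^-)$. The node $r$ has no siblings, so $r\mapsto b$ is a match.
Its only critical node is $\mu$, which lies in no $S_t$.

Suppose that the network computes $Q^*$ under $\Enc$. Then $o(r)$ is a constant
of $\Enc(D^+)$ and is selected by the network. Since each $S_t$ covers layer
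$t$, we have $\x_t^+(o(r))\le\x_t^-(o(b))$ for all $t$. Hence $o(b)$ is a
constant of $\Enc(D^-)$ and is selected as well, contradicting
$b\notin Q^*(D^-)$.
\end{proof}

\end{document}
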